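# Refuting Natural Strategies in Stochastic Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural strategies are lists of rules meant to be understood by people. The logics NatPATL and NatPATL\* bound the complexity $k$ of the coalition's natural strategies and leave that of the opponents unbounded. We ask whether a simple strategy that fails must fail against a simple opponent. We consider strategies with recall, a fixed system whose states have distinct labels, and a fixed threshold $0<d<1$. Our main result is that refuting an until guarantee of the form $\ge d$, $>d$ or $<d$ takes complexity $2^{2^{\Theta(k)}}$ in the worst case. In one 18-state game, a deterministic strategy with three rules wins almost surely against every opponent below a doubly exponential bound, and never wins against a suitable larger one. For deterministic coalition strategies, complexity $2^{O(k^2)}$ suffices for until guarantees of the form $\le d$, and $2^{O(k)}$ suffices for all four forms if the system is deterministic. For NatPATL\*, with the empty coalition and systems of size linear in the formula, the worst case is triply exponential in the formula.

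## Introduction

Logics for *Multi-Agent Systems* (MAS) usually allow strategies that no person could write down. *Natural strategies* (Jamroga, Malvone, and Murano 2019) are ordered lists of guarded actions, and their complexity is the length of the guards. Berthon, Katoen, Mittelmann, and Murano (2024) brought them to stochastic MAS through the logics NatPATL and NatPATL\*. Their formula $\langle\!\langle C\rangle\!\rangle^{\bowtie d}_k\psi$ says that coalition $C$ has natural strategies of complexity at most $k$ under which the probability of $\psi$ is $\bowtie d$, whatever natural strategies the other agents use.

The two sides are treated differently, since only the coalition has a budget. A true formula therefore has a short witness. When a proposed strategy fails, the evidence is an opponent strategy, and nothing in the semantics keeps it short.

*How complex must an opponent be to refute a natural strategy of complexity $k$?* The answer tells us whether a model checker can report a counterexample in the same readable form as a witness. It also tells us whether a security analysis can safely consider only attackers about as sophisticated as the honest agents.

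**Contribution.** We define the *refutation complexity* of a false guarantee and prove the bounds in Table 1. The main lower bound holds in a fixed turn-based game with two agents and against randomizing opponents. For $\ge$ and $>$, it comes with a gap between probabilities 0 and 1. Chance is responsible for it: in deterministic systems, deterministic strategies have refutations of singly exponential complexity. The four comparison operators also differ, as $\le$ is much cheaper to refute when the coalition is deterministic. Finally, in a game with one hidden bit, bounding the opponents by $\ell$ gives a deterministic agent of complexity $\Theta(\log\log\ell)$ an ability that it otherwise lacks at every complexity.

| Guarantee | Upper bound | Lower bound |
|---|---|---|
| Any $\psi$, deterministic system and coalition | $2^{O(k+\lvert\psi\rvert)}$ | none proved |
| Until, with $\ge$, $>$ or $<$ | $2^{2^{O(k)}}$ | $2^{2^{\Omega(k)}}$ |
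| Until, with $\le$, deterministic coalition | $2^{O(k^2)}$ | $2^{\Omega(k)}$ |
| Until, with $\le$, behavioral coalition | $2^{2^{O(k)}}$ | $2^{2^{\Omega(k)}}$ |
| Any $\psi$, empty coalition | $2^{2^{2^{O(\lvert\psi\rvert)}}}$ | $2^{2^{2^{\Omega(\lvert\psi\rvert)}}}$ |

*Table 1: Worst-case refutation complexity with recall, distinct state labels and fixed $0<d<1$. The system is fixed, except in the last row, where it has $O(|\psi|)$ states and propositions.*

**Outline.** After related work and preliminaries, we define refutations and present the game used in most of the lower bounds. We then prove the bounds, draw a consequence for expressivity, and conclude. An appendix proves an auxiliary lemma.

## Related Work

Jamroga, Kurpiewski, and Malvone (2022) use the complexity of natural strategies to measure effort in voting protocols. Belardinelli et al. (2022) attach a complexity bound to each strategy quantifier. Berthon et al. (2024) handle the opponents by solving a Markov decision process (MDP), and Berthon et al. (2026) likewise set a bounded-memory coalition against unbounded opponents. To our knowledge, the complexity that a natural counter-strategy needs has not been studied.

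The analogous question for automata is classical (Gilboa 1988; Ben-Porath 1993). A best response to an automaton in a repeated game needs no more states than that automaton. Natural strategies can be exponentially more succinct than automata (Jamroga, Malvone, and Murano 2019), but this gives no lower bound on a response that is itself natural.

The closest technical results concern single regular expressions. Converting an automaton to an expression can cost one exponential (Ehrenfeucht and Zeiger 1976). Complementing an expression, or intersecting many, can cost two (Gelade and Neven 2012; see also Gruber and Holzer 2008, 2014). These bounds do not transfer directly to strategies: the list $(r,0),(\top^*,1)$ complements $r$ at no cost. Our Lemma 1 adapts the connectivity method of McNaughton (1969) and Gruber and Holzer (2008). Lemma 2 extends it to ordered lists by counting alternations, as is done for difference hierarchies.

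Regular expressions were proposed as probabilistic counterexamples by Han, Katoen, and Damman (2009). Our upper bound for $\le$ uses them in the same spirit.

## Preliminaries

We follow Berthon et al. (2024), with recall throughout. The sets of agents, actions and atomic propositions $AP$ are finite. Logarithms are in base 2.

**Concurrent Game Structures.** A stochastic *concurrent game structure* (CGS) has a finite set $St$ of states, each labelled by a subset of $AP$. It specifies the legal actions of each agent in each state, and a rational distribution over successors for each legal joint action. Every agent has an action that is legal everywhere. A CGS is *observable* if distinct states have distinct labels, and *deterministic* if all its distributions are point distributions. A *history* is a finite path.

**Natural Strategies.** A *guard* is a regular expression, built with $\cdot$, $+$ and $^*$, whose atoms are Boolean formulas over $AP$. An atom matches any one state that satisfies it. We write $\varepsilon$ for the empty word, which is defined by $\bot^*$.

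A *behavioral natural strategy* is a list of rules, each consisting of a guard and a distribution over actions. The last rule has guard $\top^*$ and plays one action that is always legal. The agent follows the first rule whose guard matches the whole history and whose actions are legal. The *complexity* of the strategy is the number of symbols in its guards, ignoring parentheses. The strategy is *deterministic* if each rule plays a single action. The complexity of a profile is the largest complexity of its members.

**Guard Automata.** A guard $r$ has a nondeterministic automaton over $St$, with $\varepsilon$-moves and at most $|r|+1$ states, whose underlying graph has treewidth at most 2. To obtain it, start from one edge labelled $r$ and expand it (Ott and Feinstein 1961). A sum becomes two parallel edges, a product becomes two edges in series, and a star becomes a loop at a fresh middle state. Each fresh state is attached only to the endpoints of an existing edge, which gives the treewidth bound.

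A strategy of complexity $\ell$ thus has at most $\ell$ rules and $2\ell$ automaton states. We also use the following fact (Robertson and Seymour 1986): from a graph with $n$ vertices and treewidth less than $t$, one can delete at most $t$ vertices so that every remaining component has at most $n/2$ vertices.

## Refutations of Natural Strategies

Strategic subformulas denote sets of states, so in an observable CGS they can be replaced by Boolean formulas. We therefore take path formulas $\psi$ from LTL. An *until formula* is $\varphi_1\mathsf U\varphi_2$ with $\varphi_1,\varphi_2$ Boolean.

**Definition 1.** A *guarantee* consists of an initial state, a profile $\sigma$ of natural strategies for a coalition $C$, and a condition $\Pr(\psi)\bowtie d$ with $d$ rational. A profile $\tau$ of natural strategies for the other agents *refutes* it if the condition fails under $(\sigma,\tau)$. The guarantee is *false* if it has a refutation. Its *refutation complexity* is then the least complexity of a refutation.

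Thus $\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}\psi$ fails exactly when the guarantee is false for every $\sigma$ of complexity at most $k$.

**The Product MDP.** Let $\sigma$ have complexity at most $k$. Its behavior depends only on the current state and on the set of states that its guard automata can reach on the history. These pairs are the states of an MDP controlled jointly by the opponents. It has at most
$$N=|St|\cdot4^{|C|k}$$
states, and its current state is determined by the history. Every natural profile of the opponents is a policy of this MDP.

## Motivating Example

The following game is matching pennies in which one player may take time to think.

**Example 1 (Pennies with deliberation).** Fix a rational $0<d<1$. The CGS $\mathcal G_d$ has two agents. Agent $a$ has actions $\mathit{think}_0,\mathit{think}_1,\mathit{show}_0,\mathit{show}_1,\mathit{quit}$, and her opponent $b$ has actions $0,1$. These are legal everywhere and have no effect unless stated. There are 18 states, each with its own proposition:

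- $\mathit{start}$, which is initial, and $\mathit{ask}$;
- nine *cells*, namely $\mathit{blank}$ and the triples $(x,y,c)\in\{0,1\}^3$;
- four states $\mathit{wait}(g,z)$ with $g,z\in\{0,1\}$;
- three absorbing states $\mathit{caught}$, $\mathit{end}_0$ and $\mathit{end}_1$.

From $\mathit{start}$ or a cell, the next state is uniform among the nine cells and $\mathit{ask}$. At $\mathit{ask}$, agent $b$ makes a guess $g$, which leads to $\mathit{wait}(g,0)$. At $\mathit{wait}(g,z)$:

- $\mathit{think}_{z'}$ leads to $\mathit{wait}(g,z')$;
- $\mathit{show}_g$ leads to $\mathit{start}$, and $\mathit{show}_{1-g}$ leads to $\mathit{caught}$;
- $\mathit{quit}$ leads to $\mathit{end}_1$ with probability $d$, and to $\mathit{end}_0$ otherwise.

Each visit to $\mathit{start}$ opens a *round*. We abbreviate $\mathit{wait}_z=\mathit{wait}(0,z)\vee\mathit{wait}(1,z)$, $\mathit{wait}=\mathit{wait}_0\vee\mathit{wait}_1$ and $\mathit{end}=\mathit{end}_0\vee\mathit{end}_1$.

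Our strategies for $a$ never look at $g$, so $b$ can in principle predict what she will show. However, $a$ can apply one short guard many times while she thinks, whereas $b$ has to combine all the answers in a single step.

## Refutation Complexity

We begin with two upper bounds. In both, $\sigma$ has complexity at most $k$ and $N$ is as above.

**Theorem 1.** *In an observable CGS, deterministic natural opponents of complexity $|AP|\cdot2^{O(N')}$ attain the maximal probability of $\psi$ over all policies of the product MDP, and likewise the minimal one. Here $N'=N$ for an until formula, and $N'=N\cdot2^{2^{O(|\psi|)}}$ in general. Every false guarantee therefore has a refutation of this complexity.*

*Proof.* In a finite MDP, both extremal probabilities of an until formula are attained by deterministic memoryless policies (Baier and Katoen 2008, Chapter 10). For general $\psi$, take a further product with a deterministic Rabin automaton for $\psi$ or $\neg\psi$, of size $2^{2^{O(|\psi|)}}$. A deterministic memoryless policy maximizes the probability of a Rabin condition (Chatterjee, de Alfaro, and Henzinger 2005).

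A deterministic automaton with $O(N')$ states computes the product state from the history. For each product state $u$, Kleene's construction gives an expression of size $2^{O(N')}$ for the words leading to $u$. Replace each state in it by a formula of size $O(|AP|)$ that defines that state. Give each opponent a rule with this guard and its action at $u$, and finish with a default rule. If any profile refutes the guarantee, the appropriate extremal one does. ∎

**Theorem 2.** *In a fixed deterministic CGS, a false guarantee with deterministic $\sigma$ has refutation complexity $2^{O(k+|\psi|)}$.*

*Proof.* Let $\psi'=\psi$ if the comparison is $\le$ or $<$, and $\psi'=\neg\psi$ otherwise. It suffices to maximize the probability of $\psi'$. If no play consistent with $\sigma$ satisfies $\psi'$, any opponents do so.

Otherwise, the product MDP is a graph, and its product with a Büchi automaton for $\psi'$ has an accepting lasso of length $N\cdot2^{O(|\psi|)}$. Let $p$ be its period. The opponents follow the lasso using one rule per position, with guards $\top^i$ on the stem and $\top^i\cdot(\top^p)^*$ on the cycle. The complexity is quadratic in the length of the lasso. ∎

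For the main lower bound, we need a function that is hard for lists of guards. Fix $m\ge1$ and let $\Gamma=\{1,\dots,m\}\times\{0,1\}^3$. The letter $(i,x,y,c)$ *reads* $x$ from register $i$, *writes* $y$ to it, and has *mark* $c$.

**Definition 2 (Logs).** A *conflict* in a word over $\Gamma$ is a pair of consecutive accesses to one register in which the second does not read what the first wrote. The conflict *ends* at the second access and takes its mark.

Let $\rho_c=(1,0,0,c)\cdots(m,0,0,c)$. A *block* of mark $c$ is a word $\rho_cu\rho_c$ all of whose letters have mark $c$. A *log* is a concatenation of blocks. It is *faulty* if it has a conflict, and its *value* is then the mark of the conflict that ends last.

Because of the words $\rho_c$, every conflict of a log lies inside one block.

**Lemma 1.** *Let $A$ be an automaton with $\varepsilon$-moves over the letters of mark $c$. Suppose it has $q$ states and treewidth less than $t$, where*
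$$t(\log q+1)<\frac{2^m}{2(m+1)}.\tag{1}$$
*Then there is a conflict-free block $\rho_cu\rho_c$ such that, whenever a path labelled $u$ leads from one state of $A$ to another, so does a path whose label has a conflict.*

*Proof.* Consider the cube $\{0,1\}^m$. From each vertex $v$ with $v_i=x$, draw an edge labelled $(i,x,y,c)$ to the vertex obtained by setting coordinate $i$ to $y$. Labels of walks in the cube are conflict-free. Say that a set $K$ of states *covers* a connected set $H$ of vertices if the label of every walk inside $H$ labels some path inside $K$.

*(a) If $K$ covers $H$, then some strongly connected component of $K$ covers $H$.* Otherwise, choose for each component a walk in $H$ whose label it cannot read. Join these walks into one closed walk in $H$, with label $z$. A path in $K$ labelled $z^q$ changes component at most $q-1$ times. It therefore reads a copy of $z$ inside one component, a contradiction.

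*(b) Deleting fewer than $2^m/(2(m+1))$ vertices from the cube leaves a component with more than $2^{m-1}$ vertices.* Join each ordered pair of vertices by correcting coordinates from left to right. A given vertex lies on at most $(m+1)2^m$ of these $4^m$ routes. More than half of the routes survive, so some vertex remains connected to more than half of the cube.

Call a strongly connected component of $A$ *safe* if no path inside it has a label with a conflict.

*(c) No safe component covers the cube.* Suppose that $K_0$ does. For each $p\in K_0$ and each register $i$, fix a path in $K_0$ that accesses $i$ and ends at $p$. Let $v(p)_i$ be the last value it writes to $i$. By safety, the first access to $i$ on any path from $p$ inside $K_0$ reads $v(p)_i$.

Take a walk in the cube and append the $m$ loops at its last vertex, so that every register is accessed once more. Suppose a path in $K_0$ reads the extended label. Along the part that reads the original walk, each state $p$ then satisfies
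$$v(p)=\text{the current vertex of the walk}.\tag{2}$$

For $j=0,\dots,\lfloor\log q\rfloor+1$, we construct a set of states $K_j\subseteq K_0$ with $|K_j|\le q/2^j$ and a set of vertices $X_j$ with $|X_j|\le jt$. By (1) and (b), the cube minus $X_j$ has a component $H_j$ with more than $2^{m-1}$ vertices. We maintain that $K_j$ covers $H_j$, starting from $X_0=\emptyset$.

Given $K_j$, choose a set $Z$ of at most $t$ of its states whose deletion leaves components of size at most $|K_j|/2$. Put $X_{j+1}=X_j\cup v(Z)$. The sets $H_{j+1}$ and $H_j$ intersect, so $H_{j+1}\subseteq H_j$. By (2), $K_j\setminus Z$ covers $H_{j+1}$. By (a), so does one of its strongly connected components, which we take as $K_{j+1}$.

The last $K_j$ is empty and covers a nonempty set. This contradiction proves (c).

Now choose, for each safe component, a walk whose label it cannot read. Join these walks into a closed walk at $0^m$ with label $z$, and let $u=z^q$. The block $\rho_cu\rho_c$ labels a walk, so it is conflict-free. Any path labelled $u$ reads a copy of $z$ inside one component, which cannot be safe. Every state of that component lies on a closed path whose label has a conflict. Insert such a closed path. ∎

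Put $\ell_m=2^{2^{m/2}}$.

**Lemma 2.** *The following holds for all sufficiently large $m$. Consider any CGS with an agent whose legal actions are always $0$ and $1$. Let $h$ encode each letter of $\Gamma$ by a nonempty word of at most $m$ states, and let $\beta\in St^*$.*

*There is a finite set $W$ of faulty logs with this property. For every natural strategy $\tau$ of that agent of complexity at most $\ell_m$, and every $\alpha\in St^*$, there is $w\in W$ such that, on $\alpha h(w)\beta$, the action of $\tau$ differs from the value of $w$ with probability at least $1/2$.*

*Proof.* Let $\tau$ have $n$ rules. Assign to each rule a bit that it plays with probability at least $1/2$. Let $B$ be the disjoint union of the guard automata.

Build a decoder consisting of a hub and, for each $\gamma\in\Gamma$, a cycle through the hub that spells $h(\gamma)$. It has at most $8m^2$ states. Let $A$ be the product of $B$ and the decoder. Relabel a transition of $A$ by $\gamma$ if it completes the cycle of $\gamma$, and by $\varepsilon$ otherwise. Paths of $A$ labelled $w$ between hub states correspond to paths of $B$ labelled $h(w)$.

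The automaton $A$ has at most $16m^2\ell_m$ states. Its treewidth is less than $24m^2$, as we see by replacing each state in a tree decomposition of $B$ with its copies. Hence (1) holds for large $m$. For $c=0,1$, delete the transitions of mark $1-c$ and let $u_c$ be the word given by Lemma 1.

Let $w_0$ consist of $n+1$ blocks $\rho_cu_c\rho_c$ with alternating marks. Given $w_{j-1}$, let $i_{j-1}$ be the index of the first guard that matches $\alpha h(w_{j-1})\beta$, and fix an accepting path of that guard. By Lemma 1, we can replace $u_c$ in the $j$-th block by a word of the same mark with a conflict, so that this guard still matches. Call the new log $w_j$. Then $i_j\le i_{j-1}$.

For $j\ge1$, the value of $w_j$ is the mark of its $j$-th block, so these values alternate. If the bit of rule $i_j$ always equalled the value of $w_j$, we would have
$$i_1>i_2>\dots>i_{n+1}.$$
This is impossible with $n$ rules, so some $w_j$ is as required.

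Whether a log works depends only on the guards, their bits, and the set of states that $B$ reaches on $\alpha$. There are finitely many such combinations of complexity at most $\ell_m$. Let $W$ contain one log for each. ∎

We can now prove the main result.

**Theorem 3.** *For all sufficiently large $m$, the following hold in $\mathcal G_d$.*

1. *Agent $a$ has a deterministic strategy $\sigma_m$, with three rules and complexity $O(m)$, such that $\Pr(\mathsf F\,\mathit{caught})$ is $0$ against some natural opponent and $1$ against every natural opponent of complexity at most $\ell_m$. Thus the guarantees $\Pr(\mathsf F\,\mathit{caught})\ge d$ and $\Pr(\mathsf F\,\mathit{caught})>d$ are false, with refutation complexity above $\ell_m$.*
2. *For some deterministic strategy of complexity $O(m)$, the guarantee $\Pr(\mathsf F\,\mathit{end}_1)<d$ is false, with refutation complexity above $\ell_m$.*
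3. *For some behavioral strategy of complexity $O(m)$, the guarantee $\Pr(\mathsf F\,\mathit{end})\le d$ is false, with refutation complexity above $\ell_m$.*

*Proof.* Number the positions of a round from 1, beginning after $\mathit{start}$. A position belongs to register $i$ if it is congruent to $i$ modulo $m$. Read a cell $(x,y,c)$ at such a position as the letter $(i,x,y,c)$, and skip all other states. With
$$h(i,x,y,c)=\mathit{blank}^{\,i-1}\,(x,y,c)\,\mathit{blank}^{\,m-i},$$
a round whose cells spell $h(w)$ is read as $w$.

Let the atom $\mathit{skip}$ be $\mathit{blank}\vee\mathit{ask}\vee\mathit{wait}$. Let the atom $D$ match these states and all cells, and put $E=D^{m-1}$. Square brackets denote atoms that select non-blank cells. The guard
$$\mathit{Conf}=\sum_{v\in\{0,1\}}[y=v]\cdot(E\cdot\mathit{skip})^*\cdot E\cdot[x\ne v\wedge c=1]$$
matches exactly the stretches from the first to the second access of a conflict of mark 1.

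Next, consider the words over $\mathit{skip}$ and the non-blank cells that are conflict-free when all cells access a single register. They form a regular language independent of $m$. Fix an expression for it, and obtain $\mathit{Free}$ by appending $E$ to each atom. The strategy $\sigma_m$ is:

1. $(\top^*\cdot\mathit{wait}^{\,m+1},\ \mathit{show}_1)$
2. $(\top^*\cdot\mathit{Conf}\cdot(D+\varepsilon)^{m-1}\cdot\mathit{Free}\cdot\mathit{wait},\ \mathit{think}_0)$
3. $(\top^*,\ \mathit{show}_0)$

Its complexity is $O(m)$. At a waiting position belonging to register $i$, Rule 2 matches exactly when the round has a conflict of mark 1 such that the rest of the round, after its end, contains no conflict on register $i$. The first $m$ waiting positions run through all registers.

Suppose the cells of the round spell $h(w)$ for a faulty log $w$.

- If $w$ has value 1, its last conflict makes Rule 2 match at each of these $m$ positions. Rule 1 then shows 1.
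- If $w$ has value 0, its last block with a conflict lies wholly after every conflict of mark 1. Let $i$ be the register of a conflict in that block. Rule 2 fails no later than the waiting position belonging to $i$, and Rule 3 shows 0.

Hence $\sigma_m$ shows the value of $w$.

*Part 1.* In every round, the bit shown is determined by the history up to $\mathit{ask}$. Some policy is therefore never caught, and Theorem 1 gives a natural one.

Now let $\tau$ have complexity at most $\ell_m$. Apply Lemma 2 with $\beta=\mathit{ask}$, where $\alpha$ is any history ending in $\mathit{start}$. Whatever the past, $\tau$ is caught in the coming round with probability at least
$$\eta=\tfrac12\min_{w\in W}10^{-|h(w)|-1}>0.$$
Every round almost surely ends in $\mathit{start}$ or $\mathit{caught}$, so $\tau$ is caught almost surely.

*Parts 2 and 3.* Put a new first rule in front of $\sigma_m$. Its guard is $\top^*\cdot\mathit{start}\cdot\mathit{ask}\cdot\mathit{wait}$. It quits with probability $\theta>0$ and shows 0 otherwise. This affects only rounds without cells, in which $\sigma_m$ showed 0 anyway.

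The opponent that is never caught now reaches $\mathit{end}$ with probability 1 and $\mathit{end}_1$ with probability $d$. Both guarantees are thus false. An opponent of complexity at most $\ell_m$ is still caught with probability at least $\eta$ in each round.

For $\theta=1$, the strategy is deterministic, and such an opponent reaches $\mathit{end}_1$ with probability at most $(1-\eta)d<d$. For $\theta=d\eta$, it reaches $\mathit{end}$ with probability at most $\theta\sum_{j\ge0}(1-\eta)^j=d$. ∎

Part 3 uses a very small probability, for which the complexity measure charges nothing. The next theorem shows that such precision is necessary.

**Theorem 4.** *Fix an observable CGS and a rational $d$. Let $\sigma$ have complexity at most $k$, with probabilities that are fractions of at most $\kappa$ bits, where $k,\kappa\ge1$. A false guarantee $\Pr(\varphi_1\mathsf U\varphi_2)\le d$ has refutation complexity $2^{O(k(k+\log\kappa))}$. For deterministic $\sigma$, this is $2^{O(k^2)}$.*

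The proof uses the following lemma, proved in the appendix.

**Lemma 3.** *Let $M$ be a Markov chain with at most $N\ge2$ states and initial state $s$. Let $T\ge1$ be an integer and $0<\eta\le1/2$. There are regular expressions $R_u$, one for each state $u$, of size $(N\log(T/\eta))^{O(\log N)}$, such that $R_u$ describes only paths from $s$ to $u$. Moreover, with probability at least $1-\eta$, every prefix of the run with at most $T$ steps is described by some $R_u$.*

*Proof of Theorem 4.* Let $M$ be the chain induced on the product MDP by a maximizing deterministic memoryless policy, and let $v>d$ be its probability of $\varphi_1\mathsf U\varphi_2$. The transition probabilities have a common denominator $\Delta\ge2$ with $\log\Delta=O(k\kappa)$.

Let $U$ be the set of states that satisfy $\varphi_1\wedge\neg\varphi_2$ and from which the until formula has positive probability. These probabilities solve a nonsingular linear system on $U$. After scaling by $\Delta$, the system is integral, and each row of its matrix has absolute sum at most $2\Delta$. By Cramer's rule, $v$ has denominator at most $(2\Delta)^N$. If $d'$ is the denominator of $d$, then
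$$v-d\ge\gamma:=\frac1{d'(2\Delta)^N}.$$

From every state of $U$, the chain leaves $U$ within $N$ steps with probability at least $\Delta^{-N}$. For $T=N\Delta^N\lceil\ln(3/\gamma)\rceil$, the until formula is therefore fulfilled within $T$ steps with probability at least $v-\gamma/3$.

Apply Lemma 3 with $\eta=\gamma/3$. Since $\log(T/\eta)=O(N\log\Delta)$ and $N=2^{O(k)}$, the expressions have total size $2^{O(k(k+\log\kappa))}$. Project each $R_u$ to a guard over the CGS and pair it with the policy's actions at $u$. Add default rules.

By observability, a history that matches the projection of $R_u$ has product state $u$. These opponents thus agree with the policy as long as one of the projected guards matches. They achieve probability at least $v-2\gamma/3>d$. ∎

**Theorem 5.** *For all sufficiently large $m$, agent $a$ has a deterministic strategy of complexity $O(m)$ in $\mathcal G_d$ for which $\Pr(\mathsf F\,\mathit{end})\le d$ is false, with refutation complexity at least $2^{m/2-1}$.*

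*Proof.* Let $\mathit{full}$ match the non-blank cells, and use these rules:

1. $(\top^*\cdot\mathit{blank}^{3m}\cdot\mathit{ask}\cdot\mathit{wait},\ \mathit{quit})$
2. $(\top^*\cdot\mathit{wait}^{\,m}\cdot\mathit{wait}_z,\ \mathit{show}_z)$, for $z=0,1$
3. $(\top^*\cdot\mathit{full}\cdot\top^{m-1}\cdot\mathit{full}\cdot\top^m\cdot\mathit{wait}_z,\ \mathit{think}_{1-z})$, for $z=0,1$
4. $(\top^*\cdot\mathit{wait}_1,\ \mathit{think}_1)$
5. $(\top^*,\ \mathit{think}_0)$

Agent $a$ quits in each round with probability $10^{-3m}$. As before, some natural opponent is never caught and so reaches $\mathit{end}$ almost surely.

Encode 0 by $\mathit{blank}$ and 1 by a fixed non-blank cell. Consider a round whose cells spell $xy$, with $x,y\in\{0,1\}^m$. At the $j$-th waiting position, for $j\le m$, the bit $z$ is flipped exactly when $x_j=y_j=1$. Hence $a$ shows the inner product of $x$ and $y$ modulo 2.

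Let $\tau$ have complexity $\ell$, assign bits to its rules as in Lemma 2, and fix a history $\alpha$ ending in $\mathit{start}$. Each state $p$ of a guard automaton defines a rectangle: the pairs $(x,y)$ such that $p$ is reachable on $\alpha x$ and accepts $y\,\mathit{ask}$. Order these at most $2\ell$ rectangles by rule, and suppose that the first one containing a pair always has the correct bit.

We use the deletion argument of Impagliazzo and Williams (2010). Process the rectangles in order, each restricted to the rows and columns that remain. The current rectangle is disjoint from the earlier ones, so the inner product is constant on it. By Lindsey's lemma, such a rectangle has at most $2^m$ entries. Delete its shorter side, which has at most $2^{m/2}$ elements. At the end, all rows or all columns are gone, so $2\ell\cdot2^{m/2}\ge2^m$.

Thus, if $\ell<2^{m/2-1}$, the bit is wrong on some pair, and $\tau$ is caught in each round with probability at least $10^{-2m-1}/2$. It reaches $\mathit{end}$ with probability at most $20\cdot10^{-m}\le d$. ∎

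For NatPATL\*, the third exponential in Theorem 1 is necessary even when the coalition is empty.

**Theorem 6.** *For all sufficiently large $n$, there are an observable CGS with one agent and $O(n)$ states and an LTL formula $\psi_n$ of size $O(n)$ with the following property. Some natural strategy satisfies $\psi_n$ with probability $1$, while every natural strategy of complexity at most $2^{2^{2^{n-1}}}$ satisfies it with probability $0$.*

*Proof.* Let $m=2^n$ and name the registers by $n$-bit strings. The states are $\mathit{start}$, $\mathit{letter}$, $\mathit{ask}$, and two states $f^0,f^1$ for each *field* $f$ among
$$r_1,\dots,r_n,\ x,\ y,\ c,\ g,\ i_1,\dots,i_n,\ j_1,\dots,j_n.$$
Each state has its own proposition. To *fill* a field is to move to one of its two states.

From $\mathit{start}$, and after field $c$, a fair coin leads to $\mathit{letter}$ or $\mathit{ask}$. From $\mathit{letter}$, fair coins fill $r_1,\dots,r_n,x,y,c$. This encodes a letter of $\Gamma$ by $n+4\le m$ states. From $\mathit{ask}$, the agent fills $g,i_1,\dots,i_n$ with its actions 0 and 1. Fair coins then fill $j_1,\dots,j_n$, and the play returns to $\mathit{start}$.

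A round is *won* if, in the word that it spells, every conflict on register $j$ with mark different from $g$ ends before some conflict on register $i$ ends.

We compare addresses bit by bit, as is usual in lower bounds for LTL (Kupferman and Vardi 2005). The formula $\nu(f)=\neg(f^0\vee f^1)\,\mathsf U\,f^1$ gives the next value of field $f$. At a $\mathit{letter}$ state,
$$I=\bigwedge_{t=1}^n\big(\nu(r_t)\leftrightarrow\nu(i_t)\big)$$
says that the letter accesses register $i$. Define $J$ in the same way for $j$.

Winning a round is a first-order property of the suffix from its $\mathit{start}$, over the order and the predicates
$$\mathit{letter},\ \mathit{ask},\ I,\ J,\ \nu(x),\ \nu(y),\ \nu(c),\ \nu(g).$$
The defining sentence does not depend on $n$. Every first-order sentence over infinite words is equivalent, at the first position, to an LTL formula (Gabbay et al. 1980). Let $\chi$ be such a formula, with the predicates substituted. Then $\psi_n=\mathsf G(\mathit{start}\to\chi)$ has size $O(n)$.

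The agent wins every round by taking for $g$ and $i$ the mark and register of the last conflict, if there is one. By Theorem 1, a natural strategy achieves probability 1.

Conversely, suppose that a round spells a faulty log and that $g$ differs from its value. With probability $2^{-n}$, the register $j$ is that of the last conflict, and the round is lost for every $i$. By Lemma 2, a strategy of complexity at most $\ell_m$ loses each round with probability bounded away from zero, whatever the past. It almost surely loses some round. ∎

Taking $\psi_n$ for $\le$ and $<$, and $\neg\psi_n$ for $\ge$ and $>$, gives the last lower bound of Table 1 for all four comparisons.

## Expressivity

One might make the logic symmetric by giving the opponents a budget too. Let $\langle\!\langle C\rangle\!\rangle^{\bowtie d}_{k,\ell}$ be the operator that considers only opponents of complexity at most $\ell$. On an observable CGS, it agrees with the original operator once $\ell$ reaches the bound of Theorem 1.

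A budget can also change the truth of a formula. Let $\mathcal G'_d$ be Example 1 with the guess sealed, meaning that $\mathit{wait}(0,z)$ and $\mathit{wait}(1,z)$ have the same label $\mathit{wait}_z$.

**Theorem 7.** *Let the coalition use deterministic strategies. At the initial state of $\mathcal G'_d$:*

- *$\langle\!\langle a\rangle\!\rangle_k^{>0}\,\mathsf F\,\mathit{caught}$ is false for every $k$;*
- *the least $k$ for which $\langle\!\langle a\rangle\!\rangle_{k,\ell}^{\ge1}\,\mathsf F\,\mathit{caught}$ holds is $\Theta(\log\log\ell)$ as $\ell\to\infty$.*

*Proof.* Let $\sigma$ be deterministic, of complexity at most $k$. The set of states of its guard automata at $\mathit{ask}$ determines all labels and all actions of $a$ until she shows a bit or quits. Let $b$ guess the bit that she will show, or 0 if there is none. Then $b$ is never caught.

This strategy is computed from the labels by an automaton with at most $4^k$ states. Kleene's construction turns it into a natural strategy of complexity $2^{2^{O(k)}}$. This proves the first item and the lower bound in the second.

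The guards of $\sigma_m$ do not use the guess, and Lemma 2 does not assume observability. So $\sigma_m$ still catches every opponent of complexity at most $\ell_m$ almost surely. Taking $m=\lceil2\log\log\ell\rceil$ gives the upper bound. ∎

## Conclusion

In stochastic MAS, a simple strategy can fail without failing against any simple opponent. On a fixed observable system, refuting an until guarantee can require doubly exponential complexity, and this is optimal. An analysis that bounds the attackers can therefore report probability 1 for a strategy whose true guarantee is 0.

Our lower bounds rely on rare rounds that occur over an unbounded horizon, and do not say that a simple opponent loses quickly. We have not closed the gap between $2^{\Omega(k)}$ and $2^{O(k^2)}$ for $\le$, and we give no lower bound matching Theorem 2. General upper bounds for stochastic systems whose labels hide part of the state are also outside the scope of these results.

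## Appendix: Proof of Lemma 3

The proof combines a centroid decomposition, a Dirichlet-form estimate of escape probabilities (see Gaudillière and Landim 2014), and the doubling of Savitch (1970).

At each step, let the chain jump to a uniformly random state with probability $\eta/(2T)$. This changes the law of the first $T$ steps by at most $\eta/2$ in total variation. It thus suffices to treat a positive transition matrix $P$ with error $\eta/2$. We write expressions over edges. At the end, we replace the edges absent from $M$ by the empty language, replace the others by their targets, and prefix $s$.

**Clusters.** Let $\pi$ be the stationary distribution and $f(u,v)=\pi(u)P(u,v)$. Give each pair $\{u,v\}$ of distinct states the weight $f(u,v)+f(v,u)$, and take a spanning tree of maximum weight. Every edge on the tree path from $u$ to $v$ has weight at least $f(u,v)$.

The whole tree is a *cluster*. In each cluster, choose a *center* whose deletion leaves subtrees of at most half its size. These subtrees are clusters in turn. Every state $u$ is the center of exactly one cluster $K(u)$.

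For an edge $e=(u,v)$ of the chain with $u\ne v$, let $\mathrm{top}(e)$ be the center of the smallest cluster containing $u$ and $v$. It lies on the tree path between them.

**Most Paths Are Tame.** Put $B=4N\lceil\log(2TN^2/\eta)\rceil$. A path is *tame* if every subpath that traverses a non-loop edge $e$ at least $B$ times visits $\mathrm{top}(e)$.

Let $e=(u,v)$ and $z=\mathrm{top}(e)$. We may assume $z\notin\{u,v\}$. Let $g(x)$ be the probability of hitting $u$ before $z$ from $x$, and let $\theta$ be the probability, from $u$, of hitting $z$ before returning to $u$. We have $g(u)=1$, $g(z)=0$, and $Pg=g$ elsewhere. By stationarity,
$$\pi(u)\theta=\sum_x\pi(x)g(x)\big(g(x)-Pg(x)\big)=\frac12\sum_{x,y}f(x,y)\big(g(x)-g(y)\big)^2\ge\frac{f(u,v)}{2N}.$$
The last step is the Cauchy–Schwarz inequality along the tree path from $u$ to $z$.

From any state, the expected number of traversals of $e$ before hitting $z$ is therefore at most $P(u,v)/\theta\le2N$. So $4N$ traversals occur before $z$ with probability at most $1/2$. By the strong Markov property, $B$ traversals do so with probability at most $\eta/(2TN^2)$. A union bound over edges and starting times shows that the first $T$ steps are tame with probability at least $1-\eta/2$. Subpaths of tame paths are tame.

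**Expressions for Tame Paths.** Let $K$ be a cluster, and let $t,j$ be integers with $|K|<2^t$ and $0\le j<2t$. Define
$$Z_j=\{u\in K:\ |K(u)|\ge2^{t-j}\}.$$
Clusters with sizes in one interval $[2^r,2^{r+1})$ are disjoint. Hence $|Z_j|<2^{j+1}$ and $|Z_1|\le1$. Also $Z_0=\emptyset$, and $Z_j=K$ for $j\ge t$.

Put $L=2N^2B+3$ and $\Lambda=2(2L)^5$. For $x,y\in K$, we build an expression $E^{K,t}_j(x,y)$ such that:

- it describes only paths from $x$ to $y$;
- it describes every tame path from $x$ to $y$ inside $K$ with no interior state in $Z_j$;
- it has at most $\Lambda^{2t-j}$ leaves.

We use induction on $2t-j$, omitting superscripts that do not change.

*Case $j\ge t$.* The paths have no interior states. Take the edge $(x,y)$, adding $\varepsilon$ if $x=y$.

*Case $j=0$.* If $Z_1$ is empty, take $E_1(x,y)$. If $Z_1=\{z\}$, take
$$E_1(x,y)+E_1(x,z)\,E_1(z,z)^*\,E_1(z,y).$$
This has at most $4\Lambda^{2t-1}$ leaves.

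*Case $1\le j<t$.* The maximal clusters of size below $2^{t-j}$ inside $K$ partition $K\setminus Z_j$. Call them *parts*. An edge between different parts has its top in $Z_j$. By tameness, the interior of the path changes part at most $N^2B$ times.

Cut each maximal stay in a part at its first and last visits to $Z_{2j}$, if there are any. This produces at most $L$ pieces, with endpoints in $Y=Z_{2j}\cup\{x,y\}$. Each piece either has no interior state in $Z_{2j}$ or lies inside one part.

For $p,p'\in Y$, let $H_0(p,p')$ be $E_{2j}(p,p')$, adding $E_0^{K',t-j}(p,p')$ if both states lie in one part $K'$. It has at most $2\Lambda^{2t-2j}$ leaves, and it describes the empty path when $p=p'$. Define
$$H_{i+1}(p,p')=\sum_{r\in Y}H_i(p,r)\,H_i(r,p'),\qquad E_j(x,y)=H_{\lceil\log L\rceil}(x,y).$$
Each doubling multiplies the number of leaves by at most $2|Y|\le2^{2j+3}\le2^{5j}$. The total is at most $(2L)^{5j}\cdot2\Lambda^{2t-2j}\le\Lambda^{2t-j}$.

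Finally, let $K$ be the set of all states, $t=\lfloor\log N\rfloor+1$ and $R_u=E_0^{K,t}(s,u)$. No star is applied directly to a star, so the size is linear in the number of leaves. That number is at most $\Lambda^{2t}=(N\log(T/\eta))^{O(\log N)}$. ∎
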